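# Speed augmentation thresholds for bilevel optimistic scheduling on uniform parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimistic bilevel problem on uniform parallel machines. The leader selects $n$ out of $N$ jobs, and the follower schedules them with minimum total completion time. The leader pays the weighted number of tardy jobs or, more generally, a sum of non-decreasing functions of the completion times. This cost is known to be inapproximable. We determine how much faster the machines must be for an efficient algorithm to match the leader's optimal cost while the follower remains exactly optimal.

With a fixed number of distinct speeds and any number of machines, a speed-up of $1+\varepsilon$ suffices in polynomial time. With arbitrary speeds, the threshold is $4/3$. A speed-up of $4/3+\varepsilon$ suffices in polynomial time when the ratio of the largest to the smallest speed is bounded, and in quasi-polynomial time in general. For every speed-up below $4/3$ the problem is strongly NP-hard, even if all jobs are selected and the ratio of the speeds is below $3$.

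## 1. Introduction

In a bilevel scheduling problem, a leader commits to some decisions and a follower completes them into a schedule that is optimal for its own criterion. The leader is then charged for this schedule. In the optimistic setting, the follower breaks ties in favor of the leader. Such problems leave little room for approximation, because a schedule that is only nearly optimal for the follower is not feasible at all.

Karlof and Wang (1996) solved a bilevel flow shop problem by branch-and-bound. Kis and Kovács (2012) gave complexity results for bilevel problems with weighted completion times, and T'kindt et al. (2024) studied adversarial problems on one machine. Schau et al. (2026a) introduced the problem considered here, for machines with two speeds. The leader selects $n$ jobs and minimizes the weighted number of tardy jobs, and the follower minimizes the total completion time. They showed that it is strongly NP-hard to decide whether the optimum is zero, even on identical machines, which excludes every approximation ratio. They also gave exact methods, including a dynamic program that is exponential in the number of machines. Schau et al. (2026b) developed heuristics for larger instances and evaluated them experimentally.

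When all jobs are selected, the problem is to optimize a second criterion among the schedules of minimum total completion time. The best studied case is the makespan on identical machines, which Bruno et al. (1974) proved NP-hard. Coffman and Sethi (1976) and Eck and Pinedo (1993) analyzed list algorithms for it, and Ravi and Tunçel (2016) proved the ratio conjectured by Coffman and Sethi. Approximation schemes for this case follow from those for bag constraints (Das and Wiese, 2017; Grage et al., 2019).

When no approximation ratio is possible, a standard alternative is to give the algorithm faster machines (Kalyanasundaram and Pruhs, 2000). For due dates, this is the dual approximation approach that Hochbaum and Shmoys (1988) applied to uniform machines. Höhn et al. (2018) showed that speed $1+\varepsilon$ suffices to reach the optimal cost on one machine without release dates, for general cost functions. To our knowledge, no guarantee of this kind was known for the bilevel problem.

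This study asks how much extra speed the bilevel problem requires. Multiplying all speeds by $s$ does not change the follower's optimal schedules. We can therefore ask for a solution that is exactly feasible and that, on machines $s$ times faster, costs the leader no more than the original optimum. For tardy jobs, this is the same as keeping the machines and multiplying the due dates by $s$.

Our results are given in Table 1, where $\rho$ is the ratio of the largest to the smallest speed. The number of machines is always part of the input. The algorithms handle any sum of non-decreasing job costs, and the lower bounds hold for the unweighted number of tardy jobs.

| Speeds | Sufficient speed-up | Time, up to a polynomial factor | NP-hard speed-ups |
|---|---|---|---|
| $k$ distinct values | $1+\varepsilon$ | $N^{O_\varepsilon(k^2)}$ | $s=1$ (Schau et al., 2026a) |
| ratio at most $\rho$ | $4/3+\varepsilon$ | $N^{O_\varepsilon((1+\log\rho)^2)}$ | all $s<4/3$ if $\rho\ge3$; some $s>1$ for each $\rho>1$ |
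| arbitrary | $4/3+\varepsilon$ | $N^{O_\varepsilon(\log^2N)}$ | all $s<4/3$ |

*Table 1: Results of Theorems 2.2, 3.7 and 3.9.*

The first line covers the two-speed problem of Schau et al. (2026a). The other lines show that the scheme cannot extend to arbitrary speeds, even nearly equal ones, unless P = NP. The usual step of rounding the speeds is unavailable, because it changes the follower's optimal schedules.

The value $4/3$ has an arithmetic explanation. The choice of one job changes the completion time of the $\ell$-th later job on its machine by a factor of at most $1+1/\ell$. With a speed-up above $4/3$, essentially only $\ell=1,2$ matter. The machines then interact through multiplication by $2$, which yields a graph of small width. Below $4/3$, the case $\ell=3$ matters too. Since $2$ and $3$ are multiplicatively independent, the interactions can then form a large planar grid.

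We use the block structure in the form given by Schau et al. (2026a), together with their idea of treating equal-size jobs as a group. Geometric rounding with a bounded memory of earlier scales is familiar from Afrati et al. (1999). Dynamic programming along a graph of small width goes back to Bertelè and Brioschi (1972).

Section 2 defines the problem and proves the lower bound. Section 3 presents the algorithm and its consequences for other criteria. Section 4 concludes.

## 2. Properties and complexity issues

We are given $N\ge2$ jobs, an integer $1\le n\le N$, and $m$ machines $M_i$ with positive rational speeds $V_i$. Put $h_i=1/V_i$. Job $J_j$ has a positive integer processing time $p_j$ and takes time $p_jh_i$ on $M_i$, without preemption. It also has a non-decreasing, rational-valued cost function $f_j$ that can be evaluated in polynomial time.

A *feasible solution* is a set $\mathcal I$ of $n$ jobs together with a schedule $\sigma$ of $\mathcal I$ that minimizes $\sum_{j\in\mathcal I}C_j$. The optimistic bilevel problem, denoted by $Q|OPT\text{-}n|\sum C_j^F,\sum f_j^L$, asks for

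$$\mathrm{OPT}=\min\Big\{\sum_{j\in\mathcal I}f_j(C_j(\sigma)) : (\mathcal I,\sigma)\text{ feasible}\Big\}.$$

The weighted number of tardy jobs is the case where $f_j(t)=w_j$ for $t>d_j$ and $f_j(t)=0$ otherwise. For $n=N$ we obtain the follower's problem $Q||Lex(\sum C_j,\sum f_j)$.

For $s\ge1$, an *$s$-speed solution* is a feasible solution such that

$$\sum_{j\in\mathcal I}f_j\big(C_j(\sigma)/s\big)\le\mathrm{OPT}.$$

If the leader selects $\mathcal I$ and the machines are $s$ times faster, then $\sigma$ is still optimal for the follower. The optimistic response therefore costs the leader at most $\mathrm{OPT}$.

### 2.1. Block structure

The $\ell$-th position from the end of $M_i$ has *weight* $\ell h_i$. Without idle time, a job $J_j$ in this position contributes $\ell h_ip_j$ to the total completion time. This gives a classical characterization.

**Lemma 2.1** (Conway et al., 1967; Horowitz and Sahni, 1976). *A schedule of $n$ jobs minimizes $\sum C_j$ if and only if it has no idle time, it occupies $n$ positions of smallest weight, and no job has a position of strictly larger weight than a strictly shorter job.*

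In such a schedule no unused machine is faster than a used one. We may thus keep only $n$ fastest machines and assume $m\le n$.

Let $x_1>\dots>x_{b_{\max}}$ be the distinct values among the $n$ smallest weights. The *block* $\mathcal B_b$ consists of all positions of weight $x_b$, and $E$ is the union of the blocks. Every machine visits its blocks in increasing order of $b$. All blocks are full, except possibly $\mathcal B_1$. We have $|E|<2n$ and $x_1\le nh_{\min}$, where $h_{\min}=\min_i h_i$. We discard the machines that have no position in $E$, so the remaining speeds are within a factor $n$ of each other.

Let $G_1,\dots,G_c$ be the groups of equal-size jobs, in increasing order of their processing times $p(G_g)$. Let $G_0$ consist of $|E|-n$ dummy jobs with processing time and cost zero. A *frame* is a sequence of integers

$$0=g_0<g_1\le g_2\le\dots\le g_{b_{\max}}\le c.$$

A *framed solution* is a frame together with an assignment of distinct jobs to all positions of $E$. The assignment must use every dummy job and must fill $\mathcal B_b$ with jobs from $G_{g_{b-1}}\cup\dots\cup G_{g_b}$.

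By Lemma 2.1, every framed solution is feasible. Conversely, every feasible solution has a frame: let $g_b$ be the index of the largest group that occurs in $\mathcal B_b$.

### 2.2. Complexity results

#### 2.2.1. The follower's problem

The main case of the next theorem is $\pi=2$, which gives $s<4/3$ and $\rho<3$. Larger primes give hardness for nearly identical machines.

**Theorem 2.2.** *Let $\pi$ be a prime, let $1\le s<\frac{\pi+2}{\pi+1}$, and let $\eta>0$. For $Q||Lex(\sum C_j,\sum U_j)$, it is strongly NP-hard to distinguish between the following cases:*

1. *some schedule of minimum total completion time has no tardy job;*
2. *every schedule of minimum total completion time has a job with $C_j>s\,d_j$.*

*This holds even if the speeds are integers with $\rho<\frac{\pi+1}{\pi-1}$ and the processing times are within a factor $1+\eta$ of each other.*

*Proof.* We reduce from the following NP-complete problem (Garey et al., 1976).

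> **Planar Independent Set**
>
> *Data:* A planar graph $\mathcal G$ without isolated vertices, and an integer $Q_0$ between $1$ and its number of vertices.
>
> *Question:* Does $\mathcal G$ have an independent set of size $Q_0$?

We use two further published results.

* **Visibility representations** (Rosenstiehl and Tarjan, 1986; Tamassia and Tollis, 1986). In polynomial time, the vertices of a planar graph can be drawn as disjoint horizontal segments, and each edge as a vertical segment that joins the segments of its ends and meets no other horizontal segment.
* **Linear forms in logarithms** (Baker, 1975, Theorem 3.1). For fixed distinct primes $\pi_1,\dots,\pi_r$ there is a constant $c_0$ such that $|\sum_i z_i\log\pi_i|\ge B^{-c_0}$ for all $B\ge2$ and all integers $|z_i|\le B$ that are not all zero.

By decreasing $\eta$, assume that it is rational, that $\eta\le1/2$, and that $s(1+\eta)^3<\frac{\pi+2}{\pi+1}$.

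*Step 1: a sequence of columns.* Put $a_0=\pi-1$. Call column $t$ *low* if $a_t<\pi$. Put $\ell_t=\pi+1$ if $t$ is low, and $\ell_t=\pi-1$ otherwise. Define the next term by

$$\pi\,a_{t+1}=\ell_t\,a_t. \tag{1}$$

For $\pi=2$ the sequence begins $1,\frac32,\frac94,\frac98,\frac{27}{16}$. By induction, $\pi-1\le a_t<\pi+1$, and the $\pi$-adic valuation of $a_t$ is $-t$.

If $t$ is not low, then $t+1$ is low and $a_{t+2}=(1-\pi^{-2})a_t$. Hence the gaps between successive low even columns are bounded by a constant depending on $\pi$.

*Step 2: a graph on the grid.* Take a visibility representation of $\mathcal G$. By slightly lengthening and moving the segments, we may assume that the vertices have distinct heights and the edges have distinct abscissas. Number the heights as rows $r=1,2,\dots$. Assign the successive low even columns to the edges, from left to right. The last column used, $T$, is linear in the number of edges.

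We build a graph $\mathcal H$ whose vertices are pairs $(t,r)$.

* A vertex $x$ of $\mathcal G$ in row $r$ becomes the horizontal path through all $(t,r)$, where $t$ runs from the first to the last column of an edge at $x$. This path has an odd number $2k_x+1$ of vertices.
* An edge of $\mathcal G$ becomes a vertical edge, in its own column, between the two corresponding paths.

By visibility, no vertex of $\mathcal H$ lies in the column of a vertical edge strictly between its ends.

The path of $x$ has a unique independent set of size $k_x+1$, formed by its even columns. Its odd columns form an independent set of size $k_x$ that touches no vertical edge. Therefore $\mathcal G$ has an independent set of size $Q_0$ if and only if $\mathcal H$ has one of size $Q=Q_0+\sum_xk_x$.

*Step 3: the machines.* Consider the numbers $\ell a_t$ with $1\le\ell\le2\pi(\pi+1)$ and $0\le t\le T$. Let $\xi\le\eta$ be the largest number such that any two distinct ones differ by a factor of at least $1+\xi$. The logarithm of such a factor is a nonzero integer combination of the logarithms of a fixed set of primes, with coefficients $O(T+1)$. By Baker's theorem, $1/\xi$ is polynomially bounded.

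Give the vertex $u=(t,r)$ the index $\theta_u=(T+1)r+t$. These indices are distinct positive integers. We create one machine for each vertex $u$, with

$$\gamma=\frac{\xi}{1+\max_u\theta_u},\qquad K=\left\lceil\frac{4(\pi+1)^2}{\gamma}\right\rceil,\qquad V_u=\left\lceil\frac{K}{a_t(1+\gamma\theta_u)}\right\rceil .$$

Write $c_u=a_t(1+\gamma\theta_u)\le2(\pi+1)$. Then $c_u\ge K/V_u>c_u-c_u^2/K\ge c_u-a_t\gamma$. Hence

$$K/V_u=a_t(1+\gamma\theta'_u)\qquad\text{for some }\theta'_u\in(\theta_u-1,\theta_u]. \tag{2}$$

Thus the $\theta'_u$ are in the same strict order as the $\theta_u$, and $0<\gamma\theta'_u<\xi$. Also $V_u>\pi+1$. The definition of $\xi$, applied to $(\pi-1)a_t<(\pi+1)a_0$, gives $(1+\xi)a_t\le\pi+1$. So $\rho<\frac{\pi+1}{\pi-1}$.

For $0\le\ell<V_u$, let $[u,\ell]$ be the position of weight $1-\ell/V_u$ on machine $u$. This machine visits $[u,0],[u,1],\dots$ in that order. Put

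$$y[u,\ell]=K\ell/V_u=\ell a_t(1+\gamma\theta'_u).$$

The weight of the position is $1-y[u,\ell]/K$. We call $\ell a_t$ its *site*.

To each edge of $\mathcal H$ we attach two positions.

* A horizontal edge from $u=(t,r)$ to $u'=(t+1,r)$ gets $[u,\ell_t]$ and $[u',\pi]$.
* A vertical edge $uu'$ gets $[u,\pi-1]$ and $[u',\pi-1]$.

By (1), the two positions have a common site $\omega$, and $1\le\omega<\pi(\pi+1)$. No position is attached to two edges, since vertical edges lie in distinct low columns, where $\ell_t=\pi+1$.

We claim that the two positions of an edge have distinct values of $y$, and that no other position has its value in the closed interval between them.

Both values lie in $(\omega,(1+\xi)\omega)$. A position with another site has its value outside this interval. This follows from the definition of $\xi$ if $1\le\ell\le2\pi(\pi+1)$. For larger $\ell$ the site exceeds $2\omega$, and for $\ell=0$ we have $y=0$.

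The positions with site $\omega$ lie on different machines, and by (2) they are strictly ordered by $\theta_u$. The ends of a horizontal edge have consecutive indices, which proves the claim for such an edge. For a vertical edge in column $t$, suppose that $\ell a_{t'}=(\pi-1)a_t$. Since $a_t<\pi$ and $a_{t'}\ge\pi-1$, we have $\ell<\pi$. Comparing $\pi$-adic valuations then gives $t'=t$. Column $t$ has no vertex between the ends of the edge, so the claim holds again.

*Step 4: the jobs.* Sort the positions $[u,\ell]$ with $\ell\ge1$ by increasing $y$. By the claim, they split into consecutive classes $1,\dots,D$, where the two positions of each edge form one class and every other class is a whole block.

Put $\bar p=\lceil\max(D,K)/\eta\rceil$. We create $Q$ *initial jobs* with processing time $\bar p$. For each class $i$, we create as many jobs with processing time $\bar p+i$ as the class has positions. All processing times lie in $[\bar p,(1+\eta)\bar p]$.

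In the class of an edge with site $\omega$, one of the two jobs is *urgent*. Its due date is

$$d=\left\lceil(1+\eta)^2\,\bar p\,\omega/K\right\rceil\le(1+\eta)^3\,\bar p\,\omega/K .$$

All other jobs have due date $\sum_jp_j$ and are never tardy. The number of jobs and all the data are polynomially bounded.

By Lemma 2.1, the schedules of minimum total completion time are exactly the following. The initial jobs occupy the positions $[u,0]$ for $u$ in an arbitrary set $\mathcal Z$ of $Q$ machines. The jobs created for each class fill that class in an arbitrary order.

Suppose that an urgent job occupies $[u,\ell]$, so that $1\le\ell\le\pi+1$. If $u\notin\mathcal Z$, it is the $\ell$-th job on its machine, and

$$C\le(1+\eta)\,\bar p\;y[u,\ell]/K\le(1+\eta)^2\,\bar p\,\omega/K\le d .$$

If $u\in\mathcal Z$, it is the $(\ell+1)$-th job, and

$$C\ge\Big(1+\frac1\ell\Big)\bar p\;y[u,\ell]/K\ge\frac{\pi+2}{\pi+1}\,\bar p\,\omega/K>s\,d .$$

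If $\mathcal H$ has an independent set of size $Q$, take it as $\mathcal Z$ and put every urgent job on an end of its edge outside $\mathcal Z$. No job is tardy. Otherwise every choice of $\mathcal Z$ contains both ends of some edge, and the urgent job of that edge has $C>s\,d$. ∎

#### 2.2.2. The bilevel problem

In the first case of Theorem 2.2 the optimum is zero. Taking $n=N$ gives the following.

**Corollary 2.3.** *Unless P = NP, no polynomial-time algorithm finds an $s$-speed solution of $Q|OPT\text{-}n|\sum C_j^F,\sum U_j^L$ for any fixed $s<4/3$, even if $\rho<3$. This remains true if the cost may exceed $\mathrm{OPT}$ by an arbitrary factor. For every $\rho_0>1$, the same holds for some $s>1$ on the instances with $\rho\le\rho_0$.*

## 3. A dynamic programming algorithm

One algorithm gives both upper bounds. We first estimate each completion time from a small amount of information. We then minimize the estimated cost by labeling the vertices of a graph, and finally bound the width of that graph.

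Let $k$ be the number of distinct speeds, and let $\kappa$ be the number of distinct values of $\lfloor\log_2h_i\rfloor$. By Section 2.1,

$$\kappa\le\min\{k,\ 2+\log_2\rho,\ 2+\log_2n\}. \tag{3}$$

Fix $\delta\le1/100$ with $1/\delta$ a positive integer, and let $W$ be the least integer with $(1+\delta)^{-W}\le\delta$. The notation $O_\delta$ hides factors that depend only on $\delta$. Running times omit a factor polynomial in the input length.

### 3.1. Rounding scheme

For $p>0$, let $q(p)$ be the largest integer power of $1+\delta$ not exceeding $p$, and let $q(0)=0$. Given a frame, put

$$\beta_b=q(p(G_{g_b})),\qquad\Delta_b=\beta_b-\beta_{b-1}.$$

Thus $\beta_0=0$, and the rounded processing times in block $b$ lie in $[\beta_{b-1},\beta_b]$. Block $b$ is a *step* if $\Delta_b>0$. A step is *steep* if $\beta_b\ge2\beta_{b-1}$. Block $1$ is always a steep step.

The *window* $R_b$ is the set of the last $W$ steps $a<b$, or of all such steps if there are fewer. If $a\in R_b$, then every step strictly between $a$ and $b$ is in $R_b$, and $a\in R_{b'}$ for all $a<b'\le b$. Each step multiplies a positive $\beta$ by at least $1+\delta$, so

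$$\sum_{a<b,\ a\notin R_b}\Delta_a\le\delta\beta_{b-1}. \tag{4}$$

We also maintain an approximation $\hat A_b$ of $A_b=\sum_{a\le b}\Delta_ax_a$. Put $\hat A_0=0$. If $b$ is not a step, put $\hat A_b=\hat A_{b-1}$. Otherwise let $\hat A_b$ be $\hat A_{b-1}+\Delta_bx_b$ rounded down to a multiple of $\delta^2h_{\min}\beta_b$. The rounding errors are bounded by a geometric series:

$$0\le A_b-\hat A_b\le\delta^2h_{\min}\beta_b\sum_{t\ge0}(1+\delta)^{-t}\le2\delta h_{\min}\beta_b. \tag{5}$$

Since $A_b\le nh_{\min}\beta_b$, there are at most $n/\delta^2+1$ values of $\hat A_b$ for a given $\beta_b$.

The *summary* $\Sigma_b$ consists of $\hat A_b$ and the triples $(a,\beta_{a-1},\beta_a)$ for $a\in R_{b+1}$. It determines $\beta_b$. It is computed from $\Sigma_{b-1}$, $b$ and $g_b$, and it equals $\Sigma_{b-1}$ if $b$ is not a step. Over all frames there are $N^{O_\delta(1)}$ pairs $(\Sigma_b,g_b)$, and they can be listed by increasing $b$.

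### 3.2. Estimation of the completion times

A *cell* $v=(b,h)$ is the set of positions of $\mathcal B_b$ on the machines with $h_i=h$, when this set is nonempty. For $\ell\ge0$, let $v_\ell=(b_\ell,h)$ be the cell of weight $x_b+\ell h$. It exists if $x_b+\ell h\le x_1$, and it involves the same machines as $v$. If it does not exist, the statement $b_\ell\in R_b$ is understood to be false.

Consider a framed solution and a position $e\in v$. Let $q_\ell$ be the rounded processing time of the job in $v_\ell$ on the machine of $e$. Define the *excess* and the *level* of that job by

$$z_\ell=q_\ell-\beta_{b_\ell-1}\in[0,\Delta_{b_\ell}],\qquad\lambda_\ell=\left\lfloor\frac{z_\ell}{\delta\Delta_{b_\ell}}\right\rfloor\in\{0,\dots,1/\delta\}.$$

The level is $0$ if $\Delta_{b_\ell}=0$. If $v_\ell$ does not exist, put $q_\ell=z_\ell=0$. We have $q_0\ge q_1\ge\cdots$. For $t>\ell$ the blocks $b_t$ are distinct and precede $b_\ell$, so $\sum_{t>\ell}z_t\le\beta_{b_\ell-1}$. Hence

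$$\sum_{t\ge\ell}z_t\le q_\ell. \tag{6}$$

Each cell has a *depth* $r(v)\le L$, which is the number of preceding jobs whose levels we record. We use one of two rules.

* **Rule F** (few speeds), with $L=1/\delta$. The depth is the largest $\ell\le L$ with $b_\ell\in R_b$, or $0$ if there is none.
* **Rule A** (arbitrary speeds), with $L=2$. The depth is $2$ if $b_2\in R_b$ and, in addition, either $b_3\in R_b$ or $b_2$ is the last steep step before $b$. Otherwise the depth is $1$ if $b_1\in R_b$, and $0$ if not.

Under both rules, $r(v)$ is determined by $v$ and $\Sigma_{b-1}$. Moreover,

$$r(v)\ge1\quad\Longrightarrow\quad b_{r(v)}\in R_b\ \text{ and }\ r(v_1)\ge r(v)-1. \tag{7}$$

The last inequality holds because $b_\ell\in R_b$ with $\ell\ge2$ implies $b_\ell\in R_{b_1}$.

The *word* of $e$ is $(\lambda_0,\dots,\lambda_{r(v)})$. Within the window, it ignores the excess

$$Z=\sum_{\ell>r(v),\ b_\ell\in R_b}z_\ell .$$

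**Lemma 3.1.** *Under both rules, $(L+2)\,Z\le\sum_{\ell\ge0}q_\ell$.*

*Proof.* Suppose that no $\ell$ with $r(v)<\ell\le L$ has $b_\ell\in R_b$. Then $Z\le q_{L+1}$ by (6), and $q_0,\dots,q_{L+1}$ are all at least $q_{L+1}$. This proves the lemma under Rule F.

Under Rule A, one case remains: $b_2\in R_b$, $b_3\notin R_b$, and $b_2$ is not the last steep step before $b$. By (6), we then have $Z\le q_2$ and $Z\le z_2+q_4$.

If $b_2$ is steep, another steep step lies strictly between $b_2$ and $b$. So $q_0\ge\beta_{b-1}\ge2\beta_{b_2}\ge2q_2$, and

$$4Z\le4q_2\le q_0+q_1+q_2 .$$

If $b_2$ is not steep, then $\beta_{b_2-1}>\beta_{b_2}/2\ge q_2/2$. So $z_2\le q_2/2$, and

$$4Z\le2q_2+2(z_2+q_4)\le3q_2+2q_4\le q_0+q_1+q_2+q_3+q_4 .\qquad∎$$

We now estimate the starting time of $e$. For $y>0$, let $\varphi(y)=y-h(\lceil y/h\rceil-1)$, which lies in $(0,h]$. Put

$$S^*=\hat A_{b-1}-\beta_{b-1}(x_b+\delta h)-\sum_{a\in R_b}\Delta_a\,\varphi(x_a-x_b)+h\sum_{\substack{1\le\ell\le r(v)\\ b_\ell\in R_b}}\delta\Delta_{b_\ell}\lambda_\ell. \tag{8}$$

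Let $\hat h=q(h)$. Let $\hat S$ be $\max(0,S^*)$ rounded down to a multiple of $\delta\hat h\beta_{b-1}$, with $\hat S=0$ for $b=1$.

The *slot* of $e$ is the triple $(\hat S,\hat h,\lambda_0)$. It depends only on $v$, on $\Sigma_{b-1}$ and on the word of $e$. If $J_j$ occupies $e$, its estimated completion time is $\hat C_j=\hat S+\hat hp_j$.

**Lemma 3.2.** *In every framed solution, every job satisfies $\hat C_j\le C_j\le s_\delta\hat C_j$, where*

$$s_\delta=\frac{1+\delta}{1-\frac1{L+2}-7\delta}.$$

*Proof.* Put $\tilde S=h\sum_{\ell\ge1}q_\ell$ and $\tilde C=\tilde S+hq_0$. Then $\tilde S+hp_j\le C_j\le(1+\delta)\tilde C$.

For $a<b$, the term $\Delta_a$ occurs in $\beta_{b_\ell-1}$ exactly when $x_b+\ell h<x_a$. This happens for $\lceil(x_a-x_b)/h\rceil-1$ values of $\ell\ge1$. Writing $q_\ell=\beta_{b_\ell-1}+z_\ell$, we obtain

$$\tilde S=A_{b-1}-\beta_{b-1}x_b-\sum_{a<b}\Delta_a\,\varphi(x_a-x_b)+h\sum_{\ell\ge1}z_\ell .$$

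Subtracting (8) gives

$$\begin{aligned}\tilde S-S^*={}&\big(A_{b-1}-\hat A_{b-1}\big)+\Big(\delta h\beta_{b-1}-\sum_{a<b,\ a\notin R_b}\Delta_a\,\varphi(x_a-x_b)\Big)\\&+h\sum_{\ell\ge1,\ b_\ell\notin R_b}z_\ell+h\sum_{\substack{1\le\ell\le r(v)\\ b_\ell\in R_b}}\big(z_\ell-\delta\Delta_{b_\ell}\lambda_\ell\big)+hZ .\end{aligned}$$

The first term lies in $[0,2\delta h\beta_{b-1}]$ by (5). The second and third lie in $[0,\delta h\beta_{b-1}]$ by (4). So does the fourth, since each summand lies in $[0,\delta\Delta_{b_\ell}]$. The final rounding loses at most another $\delta h\beta_{b-1}$. Using $\tilde S\ge0$, $\beta_{b-1}\le q_0$ and Lemma 3.1, we get

$$0\le\tilde S-\hat S\le6\delta h\beta_{b-1}+hZ\le\Big(6\delta+\frac1{L+2}\Big)\tilde C .$$

The left inequality gives $\hat C_j\le C_j$. Since $\hat hp_j\ge hq_0-\delta\tilde C$, the right one gives $\hat C_j\ge(1-\frac1{L+2}-7\delta)\tilde C$. ∎

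As $\delta\to0$, the factor $s_\delta$ tends to $1$ under Rule F and to $4/3$ under Rule A.

**Lemma 3.3.** *Fix a summary $\Sigma$ and use it as $\Sigma_{b-1}$ in (8). Each of the following sets has $O_\delta(\kappa)$ elements:*

1. *the slots given by all words in all cells of one block $b$;*
2. *the slots given by all words in all cells of positive depth, over all blocks $b$ after the last step of $\Sigma$.*

*Proof.* There are $O(\kappa/\delta)$ values of $\hat h$ and $1/\delta+1$ levels, so it suffices to count the values of $\hat S$ for a fixed $\hat h$. Write $\hat A$ and $\beta$ for the values given by $\Sigma$. If $\beta=0$, then $\hat S=0$.

Otherwise, (8) has the form $S^*=\hat A-\beta x_b+h\beta\zeta$ with $-2\le\zeta\le1$, and $h<2\hat h$. For one block, $S^*$ thus ranges over an interval of length $6\hat h\beta$.

For a cell of positive depth, (7) gives $x_a-Lh\le x_b<x_a$, where $a$ is the last step of $\Sigma$. So $S^*$ ranges over an interval of length $(6+2L)\hat h\beta$. In both cases, rounding leaves $O(L/\delta)$ values. ∎

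### 3.3. A labeling formulation

We form a list of at most $3n$ *items*. For $b=1,\dots,b_{\max}$ in turn, the list contains the cells of $\mathcal B_b$ by increasing $h$, followed by one *closing item*. Each item receives a label.

* The closing item of block $b$ is labeled with a *state* $\Gamma_b=(\Sigma_b,g_b,\mu_b)$. Here $\mu_b$ is a multiset of slots, which stands for the positions of blocks $1,\dots,b$ that receive jobs of $G_{g_b}$. We put $\Gamma_0=(\Sigma_0,0,\emptyset)$.
* A cell $v$ of block $b$ is labeled with a triple $(\Gamma_{b-1},\Theta_v,\nu_v)$. Here $\Theta_v$ is a multiset of $|v|$ words of length $r(v)+1$. The multiset $\nu_v$ stands for the slots of the cells of this block up to and including $v$.

A cell has cost $0$ if the following conditions hold, and cost $+\infty$ otherwise.

**(C1)** Its state equals the state of the preceding item, or $\Gamma_0$ for the first item. The multiset $\nu_v$ is that of the preceding cell in the block, or $\emptyset$ if there is none, plus the slots of the words in $\Theta_v$.

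**(C2)** If $r(v)\ge1$, then deleting the first letter of each word in $\Theta_v$ gives the multiset of prefixes of length $r(v)$ of the words in $\Theta_{v_1}$.

The closing item of block $b$ reads $\Gamma_{b-1}$ and the multiset $\nu$ from the preceding cell. It requires that $g_b\ge\max(g_{b-1},1)$ and that $\Sigma_b$ is the summary computed from $\Sigma_{b-1}$, $b$ and $g_b$.

A job *fits* a slot of $\nu$ if its level in block $b$ equals the level of the slot. Giving the slot $(\hat S,\hat h,\lambda)$ to $J_j$ costs $f_j(\hat S+\hat hp_j)$. There are two cases.

**(C3)** If $g_b=g_{b-1}$, all slots of $\nu$ must have level $0$, and $\mu_b=\mu_{b-1}+\nu$. The cost is $0$.

**(C4)** If $g_b>g_{b-1}$, then $\mu_b$ must be contained in $\nu$, and the jobs of $G_{g_b}$ must fit all its slots. The cost is the minimum cost of an assignment of distinct jobs in which

* every slot of $\mu_{b-1}$ gets a job of $G_{g_{b-1}}$;
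* every slot of $\nu-\mu_b$ gets a fitting job of $G_{g_{b-1}}\cup\dots\cup G_{g_b-1}$;
* if $b=1$, every dummy job is used.

For the last block, we add the minimum cost of assigning distinct jobs of $G_{g_b}$ to all slots of $\mu_b$. A violated requirement or an infeasible assignment costs $+\infty$. All these costs are computed in polynomial time by bipartite matching.

The cost of a *labeling* is the sum of the costs of its items. A framed solution defines a labeling through the intended meaning of the labels.

**Lemma 3.4.** *The labeling of a framed solution costs at most $\sum_jf_j(\hat C_j)$. Conversely, from any labeling of finite cost one can build in polynomial time a framed solution for which $\sum_jf_j(\hat C_j)$ equals this cost.*

*Proof.* The labeling of a framed solution meets all requirements; for (C2) we use (7). The solution itself provides a candidate for each assignment problem. This proves the first statement.

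Now take a labeling of finite cost. Its values $g_b$ form a frame, and by induction its summaries are those of this frame.

We give a level to every position, going through the cells in list order, so that the words of the positions of $v$ form $\Theta_v$. If $r(v)=0$, we distribute the words of $\Theta_v$ arbitrarily. Otherwise, by (7) and induction, the last $r(v)$ levels on the machines of $v$ form the multiset of prefixes in (C2). That condition lets us match these machines with the words of $\Theta_v$ consistently. We give each new position the first letter of its word.

By (C1), the slots of the positions of block $b$ now form the multiset $\nu$ read by its closing item. We identify the elements of $\nu$ with these positions. By (C3) and (C4), each position then receives a job in exactly one assignment problem. This job belongs to a group allowed by the frame and has the level given to the position.

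Each group occurs in at most one assignment problem, so no job is used twice. All dummy jobs are used. We thus have a framed solution whose slots are those used in the assignment problems. ∎

**Lemma 3.5.** *In time $N^{O_\delta(\kappa)}$ one can list a set of labels that contains all labels of framed solutions.*

*Proof.* There are $N^{O_\delta(1)}$ pairs $(\Sigma_b,g_b)$. There are also $N^{O_\delta(1)}$ multisets $\Theta_v$, because the number of words depends only on $\delta$. Given $\Sigma_{b-1}$, Lemma 3.3(1) leaves $N^{O_\delta(\kappa)}$ choices for $\nu_v$.

It remains to count the multisets $\mu_b$. Let $a$ be the first block with $g_a=g_b$. Then $\mu_b$ consists of some slots of block $a$ and all slots of the blocks $a+1,\dots,b$. The latter blocks are not steps. So their positions have level $0$, and their slots are all computed from the summary $\Sigma_a=\Sigma_b$.

The contribution of their cells of depth $0$ is therefore determined by $a$, $b$ and $\Sigma_b$. By Lemma 3.3, all other slots of $\mu_b$ come from a list of length $O_\delta(\kappa)$ determined by $a$, $\Sigma_{a-1}$ and $\Sigma_b$. We enumerate these data and the multiplicities, which are less than $2n$. ∎

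From now on, only labels from this set are allowed.

### 3.4. Dynamic programming

The *graph of a labeling* has the items as vertices. It has an edge for each pair of consecutive items, called a *gap*. It also has an edge $v_1v$, called a *link*, for each cell with $r(v)\ge1$. The maximum degree is at most $4$, and the cost of an item depends only on its own label and those of its neighbors. For the labeling of a framed solution, the graph depends only on the frame.

A gap is a *boundary* of a set of items if exactly one of its ends is in the set. A graph has *width* at most $\tau$ if its vertices can be ordered so that at most $\tau$ edges leave each initial segment.

The graph of an optimal solution is not known in advance. The algorithm therefore searches for the labels and the ordering together.

**Lemma 3.6.** *If the graph of every frame has width at most $\tau$, where $\tau\ge1$, then an $s_\delta$-speed solution can be found in time $N^{O_\delta(\kappa\tau)}$.*

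*Proof.* We compute a shortest path in an auxiliary digraph. A node consists of a set $P$ of *paid* items with at most $\tau$ boundaries, a set $X$ of at most $4\tau+1$ *stored* items, and a label for each item of $X$. The set $P$ is determined by its boundaries and by whether it contains the first item. So there are $N^{O_\delta(\kappa\tau)}$ nodes by Lemma 3.5.

There are three kinds of arcs.

1. *Store.* Choose an item outside $P\cup X$, label it, and add it to $X$. The length is $0$.
2. *Pay.* Add to $P$ an item of $X\setminus P$ whose cost is finite and determined by the stored labels. This means that $X$ contains the preceding item, if there is one, and also $v_1$ if the item is a cell $v$ whose label gives it positive depth. The length is the cost of the item.
3. *Forget.* Remove an item of $X\cap P$ from $X$. The length is $0$.

The source has $P=X=\emptyset$. At the sink, all items are paid and $X=\emptyset$. Every arc increases $|P\cup X|+|P|+|P\setminus X|$, so the digraph is acyclic.

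The set $P\cup X$ never shrinks. A path from source to sink therefore labels each item once and pays for it once. Its length is the cost of the resulting labeling.

Conversely, take a labeling of finite cost and an ordering of its graph of width at most $\tau$. We pay for the items in this order, and between two payments we let $X$ be the set of ends of the edges leaving $P$.

To pay for the next item $u$, first store $u$ and its neighbors, unless they are already in $P\cup X$. Its neighbors in $P$ are already stored. Then pay for $u$. Finally, forget the items that are not ends of edges leaving $P\cup\{u\}$; all of these are paid. At every moment, $X$ contains only $u$ and ends of edges leaving $P$ or $P\cup\{u\}$, so $|X|\le4\tau+1$. The labeling thus corresponds to a path.

By Lemmas 3.2 and 3.4, the labeling of an optimal solution costs at most $\mathrm{OPT}$. So does the labeling given by a shortest path. Lemma 3.4 turns the latter into a feasible solution, and Lemma 3.2 gives

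$$\sum_jf_j(C_j/s_\delta)\le\sum_jf_j(\hat C_j)\le\mathrm{OPT}.\qquad∎$$

### 3.5. A fixed number of speeds

**Theorem 3.7.** *For every $\varepsilon>0$, a $(1+\varepsilon)$-speed solution of $Q|OPT\text{-}n|\sum C_j^F,\sum f_j^L$ with $k$ distinct speeds can be found in time $N^{O_\varepsilon(k^2)}$, for any number of machines.*

*Proof.* Use Rule F, with $\delta$ so small that $s_\delta\le1+\varepsilon$. Order the items as in the list. A link joins two successive cells of the same speed. So an initial segment is left by at most one gap and at most one link per speed. Apply Lemma 3.6 with $\tau=k+1$, and use (3). ∎

### 3.6. Arbitrary speeds

With many speeds, the list order can cut many links. Rule A allows a better ordering.

**Lemma 3.8.** *Under Rule A, the graph of every frame has width $O(\kappa W^3)$.*

*Proof.* We divide the links $v_1v$, where $v=(b,h)$, into three kinds.

* The link is *exceptional* if $b$ is a step, or if both $b_2$ and $b_3$ belong to $R_b$.
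* Otherwise, it is *of the first kind* if $b_1\in R_b$.
* Otherwise, it is *of the second kind*.

For a link of the second kind we have $r(v)=2$, and $b_2\in R_b$ is the last steep step before $b$. Neither $b$ nor $b_1$ is a step, since a step strictly between $b_2$ and $b$ would belong to $R_b$.

A link *spans* the gaps that lie between its ends in the list. A link that leaves a set of items spans one of the boundaries of that set.

*Step 1: each gap is spanned by at most $(2W+1)^2$ exceptional links.* Consider the gap that follows an item of block $b^*$, and let $a^*$ be the last step with $a^*\le b^*$. Suppose that an exceptional link $v_1v$ spans this gap. Then $b_1\le b^*\le b$.

By (7) and the definition of an exceptional link, $h$ or $2h$ equals $x_a-x_{a'}$ for two steps $a,a'\in R_b\cup\{b\}$. The steps in $R_b\cup\{b\}$ are at most $W+1$ successive steps. They include $a^*$, because $b_{r(v)}\in R_b$ and $b_{r(v)}\le a^*\le b$.

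Hence $a$ and $a'$ are both within $W$ places of $a^*$ in the sequence of steps. This leaves at most $(2W+1)^2$ values of $h$. For each value, at most one link spans the gap.

*Step 2: an ordering for the links of the second kind.* The *phase* of a steep step $a$ consists of the items of all blocks $b$ for which $a$ is the last steep step before $b$. Block $1$ and the phases partition the list into intervals. A link of the second kind has both ends in one phase.

Within the phase of $a$, give the items of block $b$ the coordinate $y=x_a-x_b$. A link of the second kind with parameter $h$ goes from coordinate $h$ to coordinate $2h$. Different links of this kind in the phase have different values of $h$. So they share no end, and their earlier ends appear in the same order as their later ends.

Cut the phase at the $\kappa$ coordinates $2^{\lfloor\log_2h_i\rfloor+1}$, putting items that lie on a cut into the later part. This gives intervals $I_0,\dots,I_\kappa$, some possibly empty. The interval $(h,2h]$ contains exactly one power of $2$, and it is one of the cuts. Every link of the second kind therefore joins two consecutive parts.

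We merge the parts so that each part keeps its own order and the ends of each such link become adjacent. Suppose that $I_0,\dots,I_t$ have been merged. Let $u_1u_1',u_2u_2',\dots$ be the links of the second kind from $I_t$ to $I_{t+1}$, in order.

* Insert $u_i'$ immediately after $u_i$.
* Insert the items of $I_{t+1}$ between $u'_{i-1}$ and $u'_i$ immediately before $u_i$. For $i=1$, these are the items of $I_{t+1}$ before $u'_1$.
* Append the remaining items of $I_{t+1}$ at the end.

No earlier pair is separated, because $u_i$ is in no other link of the second kind. The use of levels for a family of non-nested edges is in the spirit of the queue layouts of Heath and Rosenberg (1992).

The *base order* consists of block $1$, followed by the merged phases one after another. An initial segment $Y$ of this order is a union of at most $\kappa+1$ intervals of the list, one of which is a prefix. So $Y$ has at most $2\kappa+1$ boundaries. At most one link of the second kind leaves it.

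*Step 3: the links of the first kind.* If an item $u$ equals $v_1$ for a cell $v=(b,h)$ with $b_1\in R_b$, we say that $u$ is *moved* and put $\alpha(u)=v$. For all other items, put $\alpha(u)=u$. Only cells of steps are moved.

For a step $a$, the blocks $b$ with $a\in R_b$ form an interval starting at $a+1$. The cell $(a,h)$ is moved exactly when $x_a-h$ is the weight of one of these blocks. The moved cells of $a$ are thus its first cells in the list, and their images appear in increasing list order.

Let $u$ run through the list, and follow the walk $\alpha(u)$. This walk goes forward, except for at most one backward jump for each step $a$. That jump goes from a block $b$ with $a\in R_b$ to block $a$. It can pass the gap following an item of block $b^*$ only if $a\in R_{b^*}\cup\{b^*\}$.

Each gap is therefore passed backward at most $W+1$ times. Forward and backward passes alternate, so it is passed at most $2W+3$ times in total.

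Let $Y$ be an initial segment of the base order, and put $P=\alpha^{-1}(Y)$. At each boundary of $P$ the walk enters or leaves $Y$, so it passes a boundary of $Y$. Hence $P$ has at most $(2W+3)(2\kappa+1)$ boundaries. We now count the links that leave $P$.

* No link of the first kind leaves $P$, because $\alpha(v_1)=v=\alpha(v)$.
* At most one link of the second kind leaves $P$, because the ends of these links are not moved.
* By Step 1, at most $(2W+1)^2$ exceptional links leave $P$ for each of its boundaries.

In total, $O(\kappa W^3)$ edges leave $P$.

Finally, sort the items $u$ by the rank of $\alpha(u)$ in the base order, breaking ties arbitrarily. At most two items have the same image. So every initial segment is a set $\alpha^{-1}(Y)$ together with at most one more item, which adds at most four edges. ∎

**Theorem 3.9.** *For every $\varepsilon>0$, a $(4/3+\varepsilon)$-speed solution of $Q|OPT\text{-}n|\sum C_j^F,\sum f_j^L$ can be found in time $N^{O_\varepsilon(\kappa^2)}$. This time is polynomial when $\rho$ is bounded, and it is $N^{O_\varepsilon(\log^2N)}$ for arbitrary speeds.*

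*Proof.* Use Rule A, with $\delta$ so small that $s_\delta\le4/3+\varepsilon$. Apply Lemmas 3.6 and 3.8, and then (3). ∎

Together with Theorem 2.2, this identifies the threshold. For every fixed bound $\rho\ge3$, the infimum of the speed-ups achievable in polynomial time is exactly $4/3$, unless P = NP. For arbitrary speeds, the infimum achievable in quasi-polynomial time is exactly $4/3$, unless NP has quasi-polynomial algorithms.

### 3.7. Consequences for other criteria

For criteria that scale with time, we obtain ordinary approximation algorithms that need no extra speed.

**Corollary 3.10.** *Let the leader minimize $\sum w_jC_j$ or $\max w_jC_j$, with positive weights. The latter includes the makespan.*

1. *For a fixed number of distinct speeds, there is a polynomial-time approximation scheme.*
2. *For arbitrary speeds, there is a $(4/3+\varepsilon)$-approximation algorithm with the running time of Theorem 3.9.*
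3. *For $\max w_jC_j$, every ratio below $4/3$ is NP-hard to achieve, even if $n=N$ and $\rho<3$.*

*Proof.* For $f_j(t)=w_jt$, an $s$-speed solution costs at most $s\cdot\mathrm{OPT}$.

For $\max w_jC_j$, take a trial value $F$. Let $f_j(t)=1$ if $w_jt>F$, and $f_j(t)=0$ otherwise. If $F$ is at least the optimum, an $s$-speed solution has $\max w_jC_j\le sF$.

The optimum lies between $h_{\min}\min_jw_j$ and $\max_ih_i\cdot\max_jw_j\cdot\sum_jp_j$. We try the polynomially many powers of $1+\varepsilon$ that cover this range and keep the best solution. After rescaling $\varepsilon$, Theorems 3.7 and 3.9 give the first two statements. The third follows from Theorem 2.2 with $w_j=1/d_j$. ∎

## 4. Conclusion

We have measured the difficulty of an inapproximable bilevel scheduling problem by the extra speed needed to match its optimum. With a fixed number of speeds, including the two-speed model, any extra speed suffices in polynomial time, whatever the number of machines. With arbitrary speeds, the follower's ties encode planar graphs, and the threshold becomes $4/3$. In both cases the algorithm keeps the follower exactly optimal and loses nothing in the leader's cost.

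Three questions are not settled here. We do not know the complexity at a speed-up of exactly $4/3$. For an unbounded ratio of speeds, our algorithm is quasi-polynomial, and we do not know whether it can be made polynomial. For $1<\rho<3$, we show that the threshold is greater than $1$ unless P = NP, and at most $4/3$, but we do not determine it. The exponents in our running times also grow quickly as $\varepsilon$ decreases, so the algorithms are theoretical in their present form.
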